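\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}
\newtheorem{conj}[subsection]{Conjecture}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\ga}{\alpha}
\newcommand{\gm}{\gamma}
\newcommand{\gs}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}

\begin{document}

\title{Quantization for arbitrary distributions on generic closed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study the optimal sets of $n$-means for arbitrary probability distributions on an embedded closed curve in $\R^d$, $d\ge 2$. We first give three explicit conditions, which hold on an open and dense set of $C^2$ curves. On a curve that satisfies them, we show that every optimal Voronoi partition has a recursive structure whose complexity is bounded independently of the distribution and of $n$. For a distribution with $N$ atoms, listed in their order along such a curve, we then find for every $n$ a set of at most $n$ points whose error is within a factor $1+\eps$ of the optimum in $(N/\eps)^{C}$ arithmetic operations, and an exactly optimal set in $N^{C\log^2N}$ operations. The constant $C$ depends only on the curve. Finally, we show that smoothness alone is not enough: there is a $C^\infty$ Jordan curve in the plane on which the problem is NP-hard, and has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
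\end{abstract}

\maketitle

\section{Introduction}

In quantization one replaces a probability distribution by $n$ points, so that the mean squared distance to the nearest of them is as small as possible; the general theory is in \cite{GL}. For a distribution with finitely many atoms this is the $k$-means problem, with $k=n$. On curves, the optimal sets have been studied one example at a time: the segment, the circle and the triangle in \cite{RR}; the hexagon, the semicircle and the ellipse in \cite{PRRSS}; and regular polygons in \cite{HMRT}. These calculations make essential use of symmetry. Pena, Rodrigo, Roychowdhury, Sifuentes and Suazo \cite{PRRSS} name the problem behind the examples, which is to determine the optimal sets for any distribution on any curve.

Closed formulas cannot be expected in this generality, so we ask for an efficient method. Suppose that the distribution has $N$ atoms. On a line the Voronoi regions are intervals, and dynamic programming solves the problem in polynomial time \cite{B}. In the plane the problem is NP-hard \cite{MNV}. It can be solved in time $N^{O(dn)}$ in $\R^d$ \cite{IKI}, and recent planar algorithms take time $N^{o(n)}$ or $2^{o(N)}$ \cite{X1,X2}. In fixed dimension there are approximation schemes \cite{CKM,FRS,CFS}, but their running times are not polynomial in $1/\eps$. For related problems, in which the centers are chosen among the atoms, polynomial algorithms are known on monotone and on convex plane curves \cite{DNT,TW}. On a general curve the difficulty is not local. An arc of small mass may receive no quantizer, and it is then served from far away. A Voronoi region may therefore consist of many arcs, and distant parts of the curve interact. We show that on a generic curve these interactions have bounded complexity, whatever the distribution is.

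In Section~\ref{sec3} we define \emph{nondegenerate} closed curves in $\R^d$. By Proposition~\ref{generic}, they form an open and dense set among the $C^r$ embeddings of the circle, for $d\geq2$ and $2\le r\le\infty$. The ellipse of \cite{PRRSS} is one of them. Section~\ref{sec4} contains the main result, Theorem~\ref{main}, which holds for every distribution on a nondegenerate curve and every optimal set. It says that any finite subset of the curve can be divided recursively into parts, each of which consists of boundedly many arcs and cuts at most one Voronoi region, apart from boundedly many exceptional regions. The bounds depend on the curve alone. Section~\ref{sec5} deals with distributions having $N$ atoms, listed in their order along a nondegenerate curve. Theorem~\ref{fptas} gives a fully polynomial approximation scheme, and Theorem~\ref{exact} gives an optimal set in $N^{O(\log^2N)}$ operations, in both cases for all $n$. We know of no earlier algorithm with either running time on general curves. Corollary~\ref{general} treats arbitrary distributions up to an additive error. In Section~\ref{sec6} we construct a $C^\infty$ Jordan curve in the plane on which the problem is NP-hard, even to solve with inverse polynomial relative accuracy (Theorem~\ref{hard}). Thus some condition beyond smoothness is needed.

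Several of our tools are known. The exchange argument in Lemma~\ref{exchange} is of the same kind as the micro--macro inequalities in \cite{GLP}. Dynamic programming over separators made of Voronoi regions is used, for example, in \cite{CMRR}, and approximate centroid sets are due to Matou\v sek \cite{Ma}. The enumeration in the exact algorithm follows ideas from parametric optimization \cite{G,Me,BFP}. Chains of heavy atoms that must be paired off also occur in the hardness proof in \cite{MNV}. Finally, we note that our exponents depend on the curve and are large, and that curves with corners are not covered.

\section{Preliminaries}

Let $P$ be a Borel probability measure on $\R^d$ with compact support. For a finite set $\ga\subset\R^d$ put
\[
V(P;\ga)=\int\min_{a\in\ga}|x-a|^2\,dP(x),\qquad V_n=V_n(P)=\min\{V(P;\ga):|\ga|\le n\}.
\]
A minimizer is an \emph{optimal set of $n$-means}. Whenever we speak of one, we assume that the support of $P$ has at least $n$ points. We say that $a\in\ga$ \emph{serves} $x$ if it is a nearest point of $\ga$ to $x$. The points served by $a$ form its \emph{Voronoi region} $M(a)$.

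\begin{prop}[{\cite[Theorems 4.1 and 4.2]{GL}}]\label{basic}
An optimal set of $n$-means has exactly $n$ points. Each region $M(a)$ has positive probability $m_a$, two regions meet in a null set, and $a$ is the mean of $P$ conditioned on $M(a)$.
\end{prop}

Hence, if $M(a)$ is assigned to another point $a'$, the error increases by exactly $m_a|a-a'|^2$. If $a$ serves $x$, then
\begin{equation}\label{vor}
(x-a)\cdot(a'-a)\le\tfrac12|a'-a|^2\quad\text{for all }a'\in\ga .
\end{equation}
If in addition $a'$ serves $x'$, then the sum of two such inequalities gives
\begin{equation}\label{mono}
(a'-a)\cdot(x'-x)\ge0 .
\end{equation}

Put $\T=\R/\mathbb Z$. A \emph{curve} is a $C^2$ embedding $\gm:\T\to\R^d$ with $d\ge2$, and $\Gamma$ is its image. A finite set $X\subset\Gamma$ is cyclically ordered, and an \emph{arc of $X$} is a set of consecutive points of $X$. Divide $X$ into two nonempty parts, and continue with the parts until only single points remain. The sets that occur, including $X$, form a \emph{splitting tree} of $X$. A set $U$ \emph{cuts} a set $S$ if it contains some but not all points of $S$.

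By an \emph{operation} we mean an arithmetic operation, a square root or a comparison of real numbers. For rational data our algorithms can be run on rational numbers of polynomial length, so that the same bounds hold for the number of bit operations, up to a polynomial factor in the length of the input.

\section{Nondegenerate curves}\label{sec3}

For a curve $\gm$ put
\[
g(s,t)=(\gm(t)-\gm(s))\cdot\gm'(s).
\]
Thus $g(s,t)=0$ when $\gm(t)$ lies in the normal hyperplane at $\gm(s)$. We call $(s,t)$ a \emph{fold} if $g(s,t)=0$ and $\gm'(s)\cdot\gm'(t)=0$. At a fold $s\ne t$.

\begin{defi}
A curve is \emph{nondegenerate} if it has the following three properties.

(G1) For no $t$ and no $s_1\ne s_2$ do all of the following four numbers vanish:
\begin{equation}\label{four}
\begin{gathered}
g(s_1,t),\qquad g(s_2,t),\qquad |\gm(t)-\gm(s_2)|^2-|\gm(t)-\gm(s_1)|^2,\\
(\gm(s_2)-\gm(s_1))\cdot\gm'(t).
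\end{gathered}
\end{equation}

(G2) At every fold, the numbers $\gm''(s)\cdot\gm'(t)$, $\gm'(s)\cdot\gm''(t)$ and $\partial_sg(s,t)$ are nonzero.

(G3) No two folds have the same first coordinate.
\end{defi}

These properties are invariant under reparametrization and under similarities.

\begin{prop}\label{generic}
Let $d\ge2$ and $2\le r\le\infty$. The nondegenerate curves form an open and dense subset of the space of $C^r$ embeddings $\T\to\R^d$. Each of them has finitely many folds.
\end{prop}

\begin{proof}
The folds are the zeros of the $C^1$ map $(g,\partial_tg)$ on $\T^2$. At a fold its Jacobian determinant is $\partial_sg(s,t)\,\bigl(\gm'(s)\cdot\gm''(t)\bigr)\ne0$. So the folds are isolated, and finite in number.

To prove openness, let degenerate curves converge in $C^2$ to a nondegenerate curve $\gm$. Passing to a subsequence, we may assume that all of them violate the same condition, and that the offending parameters converge. A violation of (G2) passes to the limit. In a violation of (G3) the two folds must tend to the same fold $(s,t)$ of $\gm$, and Rolle's theorem gives $\gm'(s)\cdot\gm''(t)=0$. In a violation of (G1) the parameters $s_1,s_2$ must have a common limit $s$. Dividing the last number in \eqref{four} by $s_2-s_1$, we see that $(s,t)$ is a fold of $\gm$, and Rolle's theorem gives $\partial_sg(s,t)=0$. Each case contradicts (G2).

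To prove density, note that a violation involves $q\in\{2,3\}$ distinct parameters and imposes $q+1$ equations on the $2$-jets of $\gm$ at them. These equations are independent wherever the $q$ points are distinct and the velocities are nonzero. Indeed, in (G1) one equation is a regular equation on the points, and the others are nontrivial linear equations on three different velocities. In (G2) the equations are successively nontrivial and affine in $\gm'(s)$, in $\gm'(t)$, and in one of the accelerations. In (G3), with folds $(s,t_1)$ and $(s,t_2)$, they are nontrivial and affine in $\gm(t_1)$, $\gm(t_2)$, $\gm'(t_1)$ and $\gm'(t_2)$, respectively. Thus each kind of violation defines a submanifold of codimension $q+1$ in the space of $q$-tuples of jets. By the multijet transversality theorem \cite[Chapter II, Theorem 4.13]{GG}, a dense set of $C^\infty$ maps have multijets transverse to these submanifolds. As there are only $q$ parameters, the multijets miss them. Since embeddings form an open set and $C^\infty$ maps are dense, the proof is complete.
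\end{proof}

\begin{remark}
In the plane, a fold gives a tangent line that passes through a second point of the curve, and a failure of (G1) gives a tangent line that separates two points of the curve. So every strictly convex $C^2$ plane curve is nondegenerate. By Proposition~\ref{generic}, the nondegenerate curves given by trigonometric polynomials with rational coefficients are dense, and on them the rational points are dense.
\end{remark}

\section{Quantization for an arbitrary distribution on a nondegenerate curve}\label{sec4}

In this section $\gm$ is nondegenerate, has length one, and is parametrized by arc length. The constants implied by $O(\cdot)$ depend only on $\gm$. Parameters in a short arc of $\T$ are treated as real numbers. Using compactness, we choose the following positive constants in the order given.

$(a)$ Choose $\kappa$, and then a sufficiently small $\eta_1$, such that $|\gm''(s)\cdot\gm'(t)|\ge\kappa$ and $|\gm'(s)\cdot\gm''(t)|\ge\kappa$ whenever $|s-s_0|,|t-t_0|\le5\eta_1$ for a fold $(s_0,t_0)$. The \emph{box} of this fold is
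\[
I\times J=[s_0-2\eta_1,s_0+2\eta_1]\times[t_0-2\eta_1,t_0+2\eta_1].
\]
By (G3) we may assume that the arcs $I$ of different folds are disjoint.

$(b)$ Choose $\beta_1$ such that every $(s,t)$ with $|g(s,t)|\le\beta_1$ and $|\gm'(s)\cdot\gm'(t)|\le\beta_1$ is within $\eta_1$ of a fold in each coordinate. Take $\eta_2\le\eta_1$ sufficiently small compared with $\beta_1$.

$(c)$ Choose $\beta_2$ such that one of the numbers \eqref{four} has modulus greater than $\beta_2$ whenever $|s_1-s_2|\ge\eta_2$.

$(d)$ Take $\rho\le\eta_2$ sufficiently small compared with all of these constants. In particular, two points of $\Gamma$ at distance $\ell\le2\rho$ are to be joined by an arc of length at most $3\ell/2$.

None of these choices depends on a distribution. Now let $P$ be any Borel probability measure on $\Gamma$, and let $\ga$ be an optimal set of $n$-means, $n\ge2$. For $a\in\ga$ put
\[
h_a=\dist(a,\ga\setminus\{a\}),\qquad f_a=P\{x\in M(a):|x-a|>\rho\}.
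\]
Since $\ga$ lies in the convex hull of $\Gamma$, we have $h_a\le1$. We call $a$ \emph{tame} if $f_a\le\rho\,m_ah_a^2$.

\begin{lemma}\label{exchange}
At most $3\rho^{-4}$ points of $\ga$ are not tame. Moreover, for every $a\in\ga$,
\begin{equation}\label{L1}
\int_{M(a)}|x-a|\,dP\le4d\,m_ah_a .
\end{equation}
\end{lemma}

\begin{proof}
The set of points at distance more than $\rho$ from $\ga$ has probability $f=\sum_af_a$. Some arc of length at most $\rho$ contains a part $B$ of this set with $P(B)\ge\rho f/2$. Fix $a\in\ga$, and let $a'\in\ga$ be at distance $h_a$ from it. Assign $M(a)$ to $a'$, which costs $m_ah_a^2$. Then move $a$ to the midpoint of the arc and assign $B$ to it, which saves at least $\frac34\rho^2P(B)$. By optimality, $m_ah_a^2\ge\frac38\rho^3f$. Hence $\sum_af_a/(m_ah_a^2)\le3\rho^{-3}$, and the first claim follows.

Next, write $h=h_a$, let $e$ be a unit vector, and move $a$ to $a'+he$. Assign each point of $M(a)$ to the nearer of $a'$ and $a'+he$. Optimality gives
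\[
\int_{M(a)}\bigl(2h\,e\cdot(x-a')-h^2\bigr)_+\,dP\le m_ah^2 .
\]
As $e\cdot(x-a)\le e\cdot(x-a')+h$, it follows that $\int_{M(a)}(e\cdot(x-a))_+\,dP\le2m_ah$. Summing over the coordinate vectors and their negatives, we obtain \eqref{L1}.
\end{proof}

Let $a$ be tame, and let $S_a$ be the set of parameters $s$ with $\gm(s)\in M(a)$ and $|\gm(s)-a|\le\rho$. This set has probability at least $m_a/2$ and lies in an arc of length $3\rho$. Write $E_a$ for the expectation conditioned on $S_a$. We call $\gs_a=E_as$ the \emph{position} of $a$. The next lemma says that tame points are close to the curve on the scale of their own spacing.

\begin{lemma}\label{tame}
Let $a\ne b$ be tame. Then
\begin{gather}
|a-E_a\gm(s)|\le\rho h_a^2,\qquad a-\gm(\gs_a)=O(\rho h_a),\label{near}\\
h_a\le|b-a|\le2|\gs_b-\gs_a|,\qquad b-a=\gm(\gs_b)-\gm(\gs_a)+O(\rho|\gs_b-\gs_a|).\label{chord}
\end{gather}
In particular, distinct tame points have distinct positions.
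\end{lemma}

\begin{proof}
The point $a$ is an average of $E_a\gm(s)$ and another point of the convex hull of $\Gamma$, in which the latter has weight $f_a/m_a\le\rho h_a^2$. This gives the first estimate. By Taylor's formula,
\[
E_a\gm(s)-\gm(\gs_a)=O\bigl(E_a(s-\gs_a)^2\bigr)=O\bigl(\rho\,E_a|s-\gs_a|\bigr).
\]
If $s'$ is an independent copy of $s$, then \eqref{L1} gives
\[
E_a|s-\gs_a|\le E_a|s-s'|\le3E_a|\gm(s)-a|\le24d\,h_a .
\]
This proves \eqref{near}. Since $h_a,h_b\le|b-a|$, we get $b-a=\gm(\gs_b)-\gm(\gs_a)+O(\rho|b-a|)$, and \eqref{chord} follows because $\rho$ is small.
\end{proof}

We call a tame point $a$ \emph{ordinary} if there are tame points $a_+$ and $a_-$ with $0<\pm(\gs_{a_\pm}-\gs_a)\le\rho$. All other points of $\ga$ are \emph{exceptional}. At most $1/\rho$ gaps between consecutive positions are longer than $\rho$. So there are at most $3\rho^{-4}+2\rho^{-1}$ exceptional points.

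If an ordinary point $a$ serves $\gm(t)$, apply \eqref{vor} with $a'=a_\pm$ and divide by $|\gs_{a_\pm}-\gs_a|$. By Lemma~\ref{tame}, the two resulting inequalities give
\begin{equation}\label{normal}
g(\gs_a,t)=O(\rho).
\end{equation}
Thus an ordinary point serves only points that are close to its normal hyperplane.

Let us now look at the box $I\times J$ of a fold. Reversing the orientation of $I$ changes the sign of $\gm'(s)\cdot\gm''(t)$ but not that of $\gm''(s)\cdot\gm'(t)$. Reversing the orientation of $J$ does the opposite. We orient $I$ and $J$, independently of each other, so that
\begin{equation}\label{signs}
\gm'(s)\cdot\gm''(t)\ge\kappa,\qquad \gm''(s)\cdot\gm'(t)\le-\kappa
\end{equation}
on the neighborhood in $(a)$.

\begin{lemma}\label{concave}
Let $t<t'$ be in $J$, and let $v=(\gm(t')-\gm(t))/(t'-t)$. On the tame points $a$ with $\gs_a\in I$, the number $v\cdot a$ is a strictly concave function of $\gs_a$.
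\end{lemma}

\begin{proof}
Let $\gs_a<\gs_b<\gs_c$ be in $I$, and put $\lambda=\gs_b-\gs_a$ and $\mu=\gs_c-\gs_b$. By \eqref{chord}, the vector $e=(c-b)/\mu$ equals $\gm'(\gs_b)+O(\eta_1)$. For $s\in S_b$, the estimates \eqref{near} and \eqref{vor} give
\[
(s-\gs_b)(1+O(\eta_1))+O(\rho\mu)=(\gm(s)-b)\cdot e\le\tfrac12\mu|e|^2 .
\]
As $\eta_1$ is small, $s-\gs_b\le2\mu/3$. In the same way $\gs_b-s\le2\lambda/3$.

The function $\varphi(s)=v\cdot\gm(s)$ satisfies $\varphi''\le-\kappa$ on the $3\rho$-neighborhood of $I$, by \eqref{signs}. Let $\ell$ be the affine function that agrees with $\varphi$ at $\gs_a$ and $\gs_c$. On $S_b$ we have
\[
\varphi(s)-\ell(s)\ge\tfrac{\kappa}2(s-\gs_a)(\gs_c-s)\ge\kappa\lambda\mu/18 .
\]
Since $|v|\le1$ and $h_b^2\le4\lambda\mu$, the first estimate in \eqref{near} yields
\[
v\cdot b\ge\ell(\gs_b)+(\kappa/18-4\rho)\lambda\mu .
\]
By the same estimate and Jensen's inequality, $v\cdot a\le\varphi(\gs_a)+4\rho\lambda^2$ and $v\cdot c\le\varphi(\gs_c)+4\rho\mu^2$. Therefore
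\[
\frac{\mu\,v\cdot a+\lambda\,v\cdot c}{\lambda+\mu}\le\ell(\gs_b)+4\rho\lambda\mu<v\cdot b,
\]
because $\rho$ is small compared with $\kappa$.
\end{proof}

The following lemma says that near a fold the quantizers are visited in a stack-sortable order, in the sense of \cite[Section 2.2.1]{K}.

\begin{lemma}\label{stack}
Let $t_1<t_2<t_3$ be in $J$, and let $\gm(t_i)$ be served by a tame point $a_i$ with position in $I$. Then it is impossible that $\gs_{a_3}\le\gs_{a_1}<\gs_{a_2}$.
\end{lemma}

\begin{proof}
By \eqref{chord} and \eqref{signs}, if $\gs_a<\gs_b$ are in $I$, then $t\mapsto(b-a)\cdot\gm(t)$ is strictly convex on $J$. Suppose that the inequalities in the lemma hold.

If $a_3=a_1$, then the strictly convex function $|\gm(t)-a_1|^2-|\gm(t)-a_2|^2$ is nonpositive at $t_1$ and $t_3$ and nonnegative at $t_2$. This is impossible.

So $\gs_{a_3}<\gs_{a_1}$. Put $v=\gm(t_2)-\gm(t_1)$. By \eqref{mono} we have $v\cdot a_2\ge v\cdot a_1$, and hence $v\cdot a_1>v\cdot a_3$ by Lemma~\ref{concave}. Thus the convex function $(a_1-a_3)\cdot(\gm(t)-\gm(t_1))$ vanishes at $t_1$ and is positive at $t_2$. It is then positive at $t_3$, contrary to \eqref{mono}.
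\end{proof}

Let $X\subset\Gamma$ be finite, and let $\pi:X\to\ga$ assign to each point a quantizer that serves it. We call $\pi^{-1}(a)$ the \emph{cell} of $a$. Let $X_0$ be the union of the cells of the ordinary points, and write $\gs(x)=\gs_{\pi(x)}$ for $x\in X_0$.

\begin{lemma}\label{pieces}
The set $X_0$ can be divided into at most $w_1=\lceil1/\rho\rceil\lceil1+1/\beta_2\rceil$ arcs of $X_0$, called pieces, such that on each piece either $\gs$ is a monotone function with values in a short arc, or all pairs $(\gs(\gm(t)),t)$ lie in the box of one fold.
\end{lemma}

\begin{proof}
Divide $\T$ into $\lceil1/\rho\rceil$ arcs of length at most $\rho$. Fix one of them, and a parameter $t_*$ in it. Go through the points of $X_0$ in this arc in order. Start a new piece whenever $\gs$ differs by at least $\eta_2$ from its value at the first point of the current piece.

Let $s_1,s_2$ be the values of $\gs$ at the first points of two consecutive pieces, and consider the numbers \eqref{four} with $t=t_*$. The first two are $O(\rho)$ by \eqref{normal}. The third is $O(\rho)$ by \eqref{near}, because $\dist(\cdot,\ga)$ is $1$-Lipschitz. So the fourth has modulus greater than $\beta_2$. By \eqref{mono} and \eqref{near} it is at least $-O(\rho)$, and so it is greater than $\beta_2$. Thus $\gm(\gs)\cdot\gm'(t_*)$ increases by more than $\beta_2$ from each first point to the next. As it ranges over an interval of length at most one, the bound on the number of pieces follows.

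Consider a piece with first point $\gm(t_0)$, and put $s_0=\gs(\gm(t_0))$. If $|\gm'(s_0)\cdot\gm'(t_0)|\le\beta_1$, then by \eqref{normal} and $(b)$ the pair $(s_0,t_0)$ is within $\eta_1$ of a fold, and the whole piece lies in its box. Otherwise, let $x=\gm(t)$ and $x'=\gm(t')$ be in the piece. By \eqref{mono} and \eqref{chord},
\[
0\le(\gs(x')-\gs(x))\,(t'-t)\,\bigl(\gm'(s_0)\cdot\gm'(t_0)+O(\eta_2)\bigr).
\]
The last factor has constant sign, and so $\gs$ is monotone on the piece.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
For every nondegenerate curve $\Gamma$ there is an integer $w$ with the following property. Let $P$ be any Borel probability measure on $\Gamma$ whose support has at least $n$ points, and let $\ga$ be an optimal set of $n$-means. Let $X\subset\Gamma$ be finite, and let $\pi:X\to\ga$ be a nearest point map. Then there are a set $\ga_0\subset\ga$ with $|\ga_0|\le w$ and a splitting tree of $X$ such that every set in the tree

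$(i)$ is a union of at most $w$ arcs of $X$, and

$(ii)$ cuts at most one of the cells $\pi^{-1}(a)$ with $a\notin\ga_0$.
\end{theorem}

\begin{proof}
The case $n=1$ is trivial. For $n\ge2$, let $\ga_0$ be the set of exceptional points. We first construct a splitting tree of $X_0$.

Take the pieces of Lemma~\ref{pieces}. The \emph{group} of a fold is the union of the pieces of the second kind that lie in its box, ordered along $J$. Cut $\T$ at a point outside all the arcs $I$, so that the ordinary points are linearly ordered by position. Call a set $A$ of consecutive ordinary points \emph{good} if $\pi^{-1}(A)$ meets every group in an interval of that group, possibly empty. In that case $\pi^{-1}(A)$ meets every piece in at most two arcs, and it cuts no cell. The set of all ordinary points is good. We split $\pi^{-1}(A)$ for good $A$ by induction on $|A|$, omitting empty sets throughout.

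Suppose that $\pi^{-1}(A)$ meets the group $Y$ of a fold with box $I\times J$, and use the orientations \eqref{signs}. Among the points of $A$ whose cells meet $Y$, let $c$ have the largest position. List the interval $\pi^{-1}(A)\cap Y$ in order as
\[
Y_0,\ y_1,\ Y_1,\ y_2,\ \dots,\ y_l,\ Y_l,
\]
where $y_1,\dots,y_l$ are its points in the cell of $c$, and the $Y_i$ may be empty. By Lemma~\ref{stack}, if $i<j$, then every value of $\gs$ on $Y_i$ is strictly smaller than every value on $Y_j$. Hence the points of $A$ below $c$ can be divided into consecutive intervals $A_0,\dots,A_l$, with dividing points in $I$, such that $\pi^{-1}(A_i)\cap Y=Y_i$. Let $A_*$ be the part of $A$ above $c$. Since the arcs $I$ of different folds are disjoint, the trace of $\pi^{-1}(A)$ on any other group lies entirely in $\pi^{-1}(A_0)$ or entirely in $\pi^{-1}(A_*)$. So $A_*,A_0,\dots,A_l$ are good.

Now remove sets from $\pi^{-1}(A)$ one after another. First remove $\pi^{-1}(A_*)$. Next remove the points of the cell of $c$ that are outside $Y$, one at a time and in order along each piece; these points form at most one arc in each monotone piece, and meet no other group. Finally remove
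\[
\pi^{-1}(A_0),\ \{y_1\},\ \pi^{-1}(A_1),\ \dots,\ \{y_l\},\ \pi^{-1}(A_l).
\]
Each remainder meets every group in an interval and every monotone piece in at most three arcs, and it cuts no cell other than that of $c$. The removed sets are single points or are split by induction. If $\pi^{-1}(A)$ meets no group, we do the same with any $c\in A$ and with $l=0$. This gives a splitting tree of $X_0$ whose sets consist of at most $3w_1$ arcs and cut at most one cell.

To pass to $X$, replace each $x\in X_0$ by the arc of $X$ that starts at $x$ and stops just before the next point of $X_0$. Then split each of these arcs by removing end points. No new ordinary cell is cut, since each such arc contains only one point of $X_0$. If $X_0$ is empty, split $X$ by removing its points in order. The theorem follows with $w=\max\{3w_1,\lceil3\rho^{-4}+2\rho^{-1}\rceil\}$.
\end{proof}

\section{Quantization for a finite distribution on a nondegenerate curve}\label{sec5}

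In this section $\Gamma$ is a fixed nondegenerate curve and $w$ is given by Theorem~\ref{main}. The input is a set $X\subset\Gamma$ of $N\geq2$ points in their cyclic order, masses $p_x>0$ with sum one, and an integer $n\le N$. The distribution is $P=\sum p_x\delta_x$. For $S\subset X$ put $\cost(S)=\min_a\sum_{x\in S}p_x|x-a|^2$. Then $V_n$ is the least total cost of a partition of $X$ into at most $n$ sets. The algorithms use no information about the curve other than $w$ and the order of $X$.

\begin{lemma}\label{grid}
For $0<\eps<1$ one can construct, in $(N/\eps)^{O(1)}$ operations, a set $F$ with the following property. For every nonempty $S\subset X$ there is $b\in F$ with $\sum_{x\in S}p_x|x-b|^2\le(1+\eps)\cost(S)$.
\end{lemma}

\begin{proof}
Include $X$ in $F$. For each ordered pair $x\ne y$ put $\ell=\sqrt{p_y/p_x}\,|y-x|$, and include the points within $2\sqrt N\ell$ of $x$ of a cubic grid through $x$ with mesh $\ell\sqrt{\eps/(dN)}$. For rational data, round the mesh down and the radius up to powers of two.

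Let $|S|\ge2$, and let $S$ have mass $m$ and centroid $a$. Take a heaviest point $x\in S$, and a point $y\in S$ that maximizes $p_y|y-x|^2$. Then $p_x\le m\le Np_x$, and
\[
\cost(S)\ge\cost(\{x,y\})\ge\tfrac12p_x\ell^2,\qquad m|a-x|^2\le\sum_{z\in S}p_z|z-x|^2\le Np_x\ell^2 .
\]
So $|a-x|\le\sqrt N\ell$, and the grid point $b$ nearest to $a$ satisfies $m|b-a|^2\le\eps p_x\ell^2/4\le\eps\cost(S)$.
\end{proof}

\begin{theorem}\label{fptas}
For a nondegenerate curve there is a constant $C$ such that, for every input as above and every $0<\eps<1$, a set $\beta$ with $|\beta|\le n$ and $V(P;\beta)\le(1+\eps)V_n$ can be found in $(N/\eps)^C$ operations.
\end{theorem}

\begin{proof}
Consider the triples $(U,A,k)$ in which $U$ is a nonempty union of at most $w$ arcs of $X$, the set $A\subset F$ has at most $w+1$ points, and $0\le k\le n$. Put $T(\{x\},A,0)=p_x\dist(x,A)^2$, which is infinite for empty $A$, and put $T(\{x\},A,k)=0$ for $k\ge1$. For larger $U$ put
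\[
T(U,A,k)=\min\bigl\{T(U_1,A_1,k_1)+T(U_2,A_2,k_2)\bigr\},
\]
where the minimum is over the pairs of triples such that $U$ is the disjoint union of $U_1$ and $U_2$, and
\begin{equation}\label{count}
k_1+k_2+|(A_1\cup A_2)\setminus A|\le k .
\end{equation}
All these values are computed in $(N/\eps)^{O(1)}$ operations. By induction, a finite value $T(U,A,k)$ comes with at most $k$ points which, together with $A$, give an error at most $T(U,A,k)$ on $U$. So it suffices to show that $T(X,\emptyset,n)\le(1+\eps)V_n$.

Take an optimal set and the tree of Theorem~\ref{main}. To each cell attach a point of $F$ by Lemma~\ref{grid}. For $U$ in the tree, let $A(U)$ consist of the points attached to the cells that $U$ cuts, and let $k(U)$ be the number of cells contained in $U$. Let $U_1,U_2$ be the two parts of $U$. A cell that is cut by $U_1$ or $U_2$, but not by $U$, is contained in $U$ and in neither part. Hence these data satisfy \eqref{count}. By induction along the tree, $T(U,A(U),k(U))$ is at most the error on $U$ when each atom is assigned to the point attached to its cell. The case $U=X$ is the required inequality.
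\end{proof}

\begin{cor}\label{general}
Let $P$ be any Borel probability measure on a nondegenerate curve of length one, and let $0<\eps<1$. Divide the curve into $N=\lceil3/\eps\rceil$ consecutive arcs of equal length, and suppose that we are given the mass of each arc and a point in it. Then, for every $n$, a set $\beta$ with $|\beta|\le n$ and $V(P;\beta)^{1/2}\le V_n(P)^{1/2}+\eps$ can be found in $N^{O(1)}$ operations.
\end{cor}

\begin{proof}
Move the mass of each arc to the given point, and call the result $Q$. For every $\beta$, the numbers $V(P;\beta)^{1/2}$ and $V(Q;\beta)^{1/2}$ differ by at most $1/N$. If $Q$ has at most $n$ atoms, take them as $\beta$. Otherwise apply Theorem~\ref{fptas} to $Q$ with accuracy $1/N$, and use $V_n(Q)\le1$.
\end{proof}

We turn to the exact problem, for which we need a standard way of balancing a tree. The \emph{boundary edges} of a subtree are the edges with exactly one end in it. Put $R=2\lceil\log_2N\rceil+4$.

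\begin{lemma}\label{balance}
Consider a tree with at most $2N$ vertices. In each subtree $K$ with at most three boundary edges one can choose a vertex, called its pivot, so that the following holds. Start from the whole tree, delete any connected set of vertices that contains the pivot, and repeat this in each remaining component. Then every subtree that occurs has at most three boundary edges, and the recursion has at most $R$ levels.
\end{lemma}

\begin{proof}
If $K$ has at most two boundary edges, choose a vertex whose removal leaves components with at most half as many vertices as $K$. If $K$ has three, choose the median of their ends in $K$. Each component gains exactly one new boundary edge. In the first case it has at most three in all. In the second it retains at most one old boundary edge, and so has at most two. Thus the size is at least halved in every two steps.
\end{proof}

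Fix $q$ with $0\le q\le\min(w,n-1)$. A \emph{labeling} of $U\subset X$ of \emph{size} $k$ is a partition of $U$ into sets $G_0,G_1,\dots,G_q$, possibly empty, and at most $k$ further sets, which we call \emph{closed}. Its \emph{value} at $z=(z_0,\dots,z_q)\in(\R^d)^{q+1}$ is
\[
\sum_{j=0}^q\sum_{x\in G_j}p_x|x-z_j|^2+\sum_{S\text{ closed}}\cost(S).
\]
The \emph{union} of labelings of disjoint sets is formed by uniting the sets $G_j$ with the same index and keeping all the closed sets. Sizes and values add under this operation. To \emph{close} a labeling means to turn $G_0$ into a closed set. This raises the size by one and does not raise the value.

A \emph{table} holds at most one labeling for each pair $(U,k)$, where $U$ is a union of at most $6w$ arcs and $0\le k\le n$. Given a list of labelings, the \emph{selection at $z$} is the table that holds, for each $(U,k)$, the first listed labeling of $U$ of size at most $k$ with the least value at $z$. Values are affine functions of the vector $(z_j,|z_j|^2)_{j\le q}$, whose dimension is bounded. For a list of length $L$, the selection therefore depends only on the face containing this vector in an arrangement of at most $L^2$ hyperplanes. These faces can be enumerated in $L^{O(1)}$ operations \cite{EOS}. In this way we obtain $L^{O(1)}$ tables, which include the selections at all $z$. We call them the \emph{outcomes} of the list.

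\subsection{Algorithm}\label{alg}
A \emph{stage} starts from a table $\mathcal T$ in which all the sets $G_0$ are empty, and runs as follows.

$(i)$ List the entries of $\mathcal T$ and all labelings of size zero of sets with at most one point. Form all outcomes of this list.

$(ii)$ Repeat $R$ times: replace each current table by all outcomes of the list of unions of at most four of its entries.

$(iii)$ Close all entries of all the resulting tables, and put them in a single list together with the entries of $\mathcal T$. The outcomes of this list are the \emph{successors} of $\mathcal T$.

For each $q$, start from the empty table and form the successors to $R$ generations. In each final table, the entry at $(X,n-q)$, if there is one, gives a partition of $X$ into at most $n$ sets. Return the centroids of a partition of least total cost among these.

\begin{theorem}\label{exact}
For a nondegenerate curve there is a constant $C$ such that, for every input as above, Algorithm~\ref{alg} finds an optimal set of $n$-means in $N^{C\log^2N}$ operations.
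\end{theorem}

\begin{proof}
Each list in $(i)$ and $(ii)$ has length $N^{O(1)}$. So the list in $(iii)$ has length $N^{O(R)}$, and a table has $N^{O(R)}$ successors. The total work is $N^{O(R^2)}$.

To prove correctness, take an optimal set $\ga$, with $\ga_0$ and a splitting tree as in Theorem~\ref{main}. If $\ga_0=\ga$, remove one point from $\ga_0$; the conclusion of that theorem still holds. Write $\ga_0=\{e_1,\dots,e_q\}$ and $e=(e_1,\dots,e_q)$. Regard the splitting tree as a graph of maximum degree three whose leaves are the atoms.

For $a\in\ga\setminus\ga_0$, consider the smallest subtree that contains the cell of $a$. By Theorem~\ref{main}$(ii)$ these subtrees have no common edges. They have no common vertices either, because such a vertex would not be a leaf and would have two edges in each of two subtrees. By adding adjacent vertices one at a time, enlarge them to connected sets $Z_a$ that partition all the vertices. Each atom in $Z_a$ is assigned by $\pi$ to $a$ or to a point of $\ga_0$.

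For a subtree $K$, let $X(K)$ be its set of atoms, and put
\[
V(K)=\sum_{x\in X(K)}p_x|x-\pi(x)|^2 .
\]
If $K$ has at most six boundary edges, then $X(K)$ is a union of at most $6w$ arcs. Apply Lemma~\ref{balance}, always deleting the set $Z_a$ that contains the pivot. Each subtree $K$ in this recursion is a union of sets $Z_a$; let $k(K)$ be their number. Follow the sequence of successors given by the selection at $e$ in step $(iii)$, where $z_0$ plays no role. We claim that, if the recursion inside $K$ has at most $i$ levels, then after $i$ stages the entry at $(X(K),k(K))$ has value at most $V(K)$.

We use induction on $i$. Let $Z_a$ be the set deleted from $K$. The claim holds for all components of $K\setminus Z_a$, if there are any, at the start of the $i$th stage. In steps $(i)$ and $(ii)$ of this stage, follow the selections at $z=(a,e)$. Contract each component of $K\setminus Z_a$ to a vertex. This turns $K$ into a tree of maximum degree three. After step $(i)$, the atoms carried by any one of its vertices have an entry whose value is at most their true error. The size of this entry is $k(K')$ for a contracted component $K'$, and zero for a vertex of $Z_a$.

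Apply Lemma~\ref{balance} to the contracted tree, now deleting only the pivot. Each subtree in this second recursion is the union of its pivot and at most three smaller subtrees. In the original tree it has at most six boundary edges, namely at most three new ones and those of $K$. Hence, after step $(ii)$, the entry at $(X(K),k(K)-1)$ has value at most $V(K)$ at $(a,e)$. Closing it proves the claim, since entries never get worse in step $(iii)$.

For the whole tree, the claim gives an entry at $(X,n-q)$ of value at most $V_n$. Its partition has total cost at most $V_n$, and so the partition that is returned is optimal.
\end{proof}

\begin{remark}
It follows that the problem with rational data is not NP-hard on any nondegenerate curve, unless every problem in NP can be solved in quasi-polynomial time.
\end{remark}

\section{Quantization for a finite distribution on a degenerate smooth curve}\label{sec6}

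We now show that Theorems~\ref{fptas} and~\ref{exact} cannot be expected to hold on all smooth curves. The idea is to place light atoms on arcs that are equidistant from two arcs of heavy atoms, so that (G1) fails. Going once around a cycle of such arcs produces a small shift, and in this way four arcs behave like arbitrarily many parallel rows.

For a constant $\delta\ge0$ put
\begin{equation}\label{eight}
\begin{aligned}
H_0(s)&=(s,0), & L_0(s)&=(s,s),\\
H_1(s)&=(0,s), & L_1(s)&=(-s,s),\\
H_2(s)&=(-s,0), & L_2(s)&=(-s,-s-\delta),\\
H_3(s)&=(\delta,-s-\delta),\qquad & L_3(s)&=(s+2\delta,-s-\delta),
\end{aligned}
\end{equation}
and extend these definitions by $H_{j+4}(s)=H_j(s+2\delta)$ and $L_{j+4}(s)=L_j(s+2\delta)$. A direct calculation gives
\begin{equation}\label{mirror}
|L_j(s)-H_j(s')|^2=|L_j(s)-H_{j+1}(s')|^2=\Delta_j(s)+(s-s')^2,
\end{equation}
where $\Delta_j(s)$ does not depend on $s'$.

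Let $\Omega_k=[1+\frac1{2k+1},1+\frac1{2k}]$. The gaps between these intervals have length of order $k^{-2}$. So there is a $C^\infty$ function $\delta(s)$ that vanishes for $s\le1$ and equals $2^{-k}$ on $\Omega_k$. Substitute it for $\delta$ in \eqref{eight}, and let $s$ range over $[1,1+\eta]$ for a small $\eta$. This gives eight disjoint short smooth arcs, near the points $(\pm1,0)$, $(0,\pm1)$ and $(\pm1,\pm1)$. Let $\Gamma_*$ be a $C^\infty$ Jordan curve that contains them.

\begin{theorem}\label{hard}
It is NP-hard to find an optimal set of $n$-means for a distribution given by finitely many rational points of $\Gamma_*$, in their cyclic order, with rational masses. Unless $\mathrm P=\mathrm{NP}$, no algorithm finds at most $n$ points with error at most $(1+\eps)V_n$ for these distributions in time polynomial in $1/\eps$ and the length of the input.
\end{theorem}

\begin{proof}
It is NP-hard to compute the least size $\tau$ of a vertex cover of a planar graph \cite{GJS}. By \cite{TT}, a planar graph can be drawn in polynomial time as follows, with nonnegative integer coordinates of polynomial size. The vertices $v$ are disjoint horizontal segments $[l_v,r_v]\times\{j_v\}$. The edges are vertical segments with disjoint interiors. Each edge joins the segments of its two ends and meets no other vertex segment.

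\emph{Step 1. The atoms.} A \emph{bar} is a progression of step four in one row. For each vertex $v$, take the bar from $32l_v$ to $32r_v+24$ in row $j_v$, and a \emph{flag} at $32r_v+19$ in that row. Consider an edge with abscissa $i$ from row $j'$ to row $j''>j'$. In each row strictly between them take the bar from $32i$ to $32i+16$. Take also the \emph{links} $(j,32i+13)$ for $j'\le j\le j''-2$, and the link $(j''-1,32i+7)$. The \emph{ports} of a link $(j,\xi)$ are the place $\xi$ in row $j$ and the place $\xi-2$ in row $j+1$. The port of a flag is its own place. Each bar has an odd number of points, and different bars in one row are at least $8$ apart.

Let $M\ge8$ be an integer of polynomial size that bounds all the numbers $\xi+2j$ that occur. Take the least $k$ such that $\Omega_k\subset[1,1+\eta]$ and $\Omega_k$ has length at least $M2^{-k}$. Let $s_0$ be the left end of $\Omega_k$, and put $\delta=2^{-k}$ and $u=\delta/M$. Then $1/u$ is an integer of polynomial size. Put the place $\xi$ of row $j$ at $H_j(s_0+u(\xi+2j))$, and the link $(j,\xi)$ at $L_j(s_0+u(\xi+2j))$. These are rational points of $\Gamma_*$, and their cyclic order is known. The flags and links, $m$ in all, are the \emph{light} atoms and have mass $1$. The points of the bars are the \emph{heavy} atoms and have mass $W=9m^2/u^2$. We do not normalize the masses. If there are $h$ heavy atoms and $b$ bars, put $\nu=(h-b)/2$ and $n=h-\nu$.

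\emph{Step 2. Pairings.} A \emph{pairing} divides each bar into pairs of neighbors and one single point $z$. The place $z$ is a multiple of $8$. The centroids in the bar are $z$, the places $\equiv2\pmod 8$ to the left of $z$, and the places $\equiv6\pmod 8$ to the right of $z$. There are $n$ centroids in all. Each port is at distance $1$ or $3$ from the nearest centroid in its row. The distance is $1$ exactly in the following cases:
\[
\begin{array}{c|c|c|c|c}
\text{port} & 32i+5 & 32i+7,\ 32i+13 & 32i+11 & 32i+19\\ \hline
\text{condition} & z\le32i & z\le32i+8 & z\ge32i+16 & z\ge32i+24
\end{array}
\]
Call a light atom \emph{satisfied} if one of its ports is at distance $1$. By \eqref{mirror}, the squared distance from a light atom $y$ to the nearest centroid is $\Delta_y+u^2$ if $y$ is satisfied, and $\Delta_y+9u^2$ otherwise. Here $\Delta_y$ is $0$ for a flag and close to $1$ for a link, and it does not depend on the pairing. Rows without a port of $y$ play no role, since their squared distance from $y$ is at least $\Delta_y+\delta^2$.

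The least number of unsatisfied atoms is $\tau$. Indeed, given a vertex cover, put $z$ at the left end of the bars of its vertices, and at the right end of the other vertex bars. In the bars of an edge, put $z$ at the left end if the lower vertex is in the cover, and at the right end otherwise. Then only the flags of the cover are unsatisfied. Conversely, a vertex bar whose flag is satisfied satisfies no link, and each bar of an edge satisfies only one link. So an edge both of whose ends have satisfied flags has an unsatisfied link. The vertices with unsatisfied flags, together with one end of each such edge, form a vertex cover.

\emph{Step 3. The quantization error.} Put $\Lambda=8Wu^2\nu+\sum_y(\Delta_y+u^2)$. By Step~2,
\[
V_n\le\Lambda+8u^2\tau\le8Wu^2\nu+2m .
\]
A set of $q$ heavy atoms has cost $W/q$ times the sum of the squared distances over its pairs. This is $8Wu^2(q-1)$ for a single point or a pair of neighbors. For every other set it is at least $16Wu^2(q-1)$, because at most $q-1$ pairs are at distance $4u$ and all others are at distance at least $8u$. So a partition into at most $n$ sets that does not induce a pairing has cost at least $8Wu^2(\nu+1)$, and is not optimal.

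In an optimal partition, therefore, each set consists of a pair or the single point of a bar, with centroid $a$, and some light atoms. Suppose that it has $m'$ light atoms. All distances between atoms are at most $3$, so replacing $a$ by the centroid of the whole set saves at most $(3m')^2/W$. The total saving is at most $9m^2/W=u^2$. Hence
\[
\Lambda+8u^2\tau-u^2\le V_n\le\Lambda+8u^2\tau .
\]
Since $\Lambda$ and $1/u$ are polynomially bounded, any set of at most $n$ points with error at most $(1+\eps)V_n$ determines $\tau$, for a suitable $\eps$ with $1/\eps$ polynomially bounded. This proves both statements.
\end{proof}

\subsection{Open}
Can an optimal set be found exactly in polynomial time on every nondegenerate curve? Theorem~\ref{main} does not bound the number of arcs in a single cell, and this is why we obtain only a quasi-polynomial bound.

\medskip

The hexagonal and semicircular curves of \cite{PRRSS} have corners, where the proof of Lemma~\ref{tame} breaks down. We close with a conjecture about such curves.

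\begin{conj}
The conclusion of Theorem~\ref{fptas} holds for an open and dense set of embedded piecewise $C^2$ closed curves with any prescribed number of corners.
\end{conj}

\end{document}
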